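# A Cube-Root Generalization Bound for Cost-Sensitive Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-Sensitive Positive and Unlabeled learning (CSPU) trains a kernel classifier by minimizing a weighted double hinge risk with regularization parameter $\lambda$. Chen, Gong, and Yang bounded the gap between its classification error and its empirical error at margin $\rho$ with a complexity term of order $1/(\rho\sqrt{\lambda n})$. The optimal bounds for uniformly stable algorithms replace this term with $1/(\lambda\rho n)$. This paper shows that the true gap is polynomially smaller. Specifically, up to logarithms, the complexity term is at most $(\lambda\rho n^2)^{-1/3}+(\lambda\rho n)^{-5/3}$, for every distribution and every bounded kernel. We also prove a lower bound for CSPU itself. When $\lambda\rho n$ exceeds $n^{1/4}$ by a logarithmic factor, the two bounds determine the worst-case gap, including its dependence on the class prior, the costs, and both sample sizes. The upper bound also covers support vector machines and regularized logistic regression.

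*Keywords:* positive and unlabeled learning, cost-sensitive learning, generalization bound, margin, algorithmic stability

## 1. Introduction

Positive and Unlabeled learning (PU learning) builds a binary classifier without labeled negative examples. When positive examples are rare, the two kinds of mistakes are usually given different costs. The CSPU algorithm of Chen, Gong, and Yang [1] does this within a convex problem. Their main theorem bounds the *margin gap*, namely the test error minus the empirical error at margin $\rho$.

Existing bounds on this gap follow two routes. For this overview, fix the prior, the costs, and the confidence, and let both samples have size about $n$. The first route, taken in [1], uses uniform convergence over a ball and gives $1/(\rho\sqrt{\lambda n})+1/\sqrt n$. The second uses uniform stability. In its sharpest form [2], it gives $1/(\lambda\rho n)+1/\sqrt n$, and the inequality behind it is optimal for general stable algorithms [3, 4].

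However, stability only describes how far a new example moves the classifier. Convexity also restricts the direction of the move, and we use this to obtain a smaller gap. The contributions are as follows:

- We prove a distribution-free, dimension-free bound for the unmodified CSPU classifier (Theorem 1). Table 1 compares the rates.
- We derive it from a bound for every convex, nonincreasing, Lipschitz loss with quadratic regularization (Theorem 2).
- We prove a lower bound for CSPU (Theorem 9), which matches in the first two rows of Table 1. It also shows that the confidence term stated in [1] needs correction. The exact rate in the third row remains open.

**Table 1.** Margin gap for $\lambda=n^{-a}$ and fixed $\rho<1$, ignoring logarithms.

| Range | Stated in [1] | Stability [2] | This paper | Lower bound (this paper) |
|---|---|---|---|---|
| $0<a\le 1/2$ | $n^{-(1-a)/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
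| $1/2<a\le 3/4$ | $n^{-(1-a)/2}$ | $n^{-(1-a)}$ | $n^{-(2-a)/3}$ | $n^{-(2-a)/3}$ |
| $3/4<a<1$ | $n^{-(1-a)/2}$ | $n^{-(1-a)}$ | $n^{-5(1-a)/3}$ | $n^{-(2-a)/3}$ |

For example, at $a=3/4$ the rates $n^{-1/8}$ and $n^{-1/4}$ improve to the optimal $n^{-5/12}$.

Section 2 reviews earlier work, and Section 3 describes the algorithm. Section 4 proves the upper and lower bounds. Section 5 concludes.

## 2. Related Work

This section discusses earlier guarantees and the origins of the tools used below.

### 2.1. PU Learning

Du Plessis et al. [5, 6] introduced unbiased PU risk estimation and the double hinge loss. Niu et al. [7] and Kiryo et al. [8] gave Rademacher bounds for such estimators, and Chen et al. [1] treated unequal costs. Coudray et al. [9] bounded the excess risk under selective labeling, which is a different quantity from the margin gap.

### 2.2. Margin and Stability Bounds

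Grønlund et al. [10] and Larsen and Schalburg [11] sharpened uniform margin bounds for halfspaces. Hanneke and Kontorovich [12] obtained a sharp bound for the realizable support vector machine. These results improve the classical order when the training error is small, whereas we make no assumption on that error.

Bousquet and Elisseeff [13] showed that regularized minimizers are uniformly stable. After the improvements in [14, 15], Nguyen-Cung and Nguyen [2] proved that a $\gamma$-uniformly stable algorithm with loss in $[0,1]$ has gap $O(\gamma\ln(e/\delta)+\sqrt{\ln(e/\delta)/n})$ with probability $1-\delta$. Applied to the ramp loss, this is the strongest earlier worst-case bound for our problem that we know.

Our proof borrows several ideas. Gaussian perturbation of a classifier comes from PAC-Bayes analysis [16], and Rivasplata et al. [17] combined it with stability. The use of mutual information follows [18, 19]. Conditioning on a bad event and tracking relative entropy is due to Marton [20]. Our sample-dependent resampling is modeled on nonlinear shifts of Gaussian measures [21], and a related fixed-point count appears in [2]. The additional ingredient here is a reflection through a ridge fit, which makes the shift nearly reversible for convex minimizers.

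## 3. The CSPU Algorithm

### 3.1. Problem Setting

Let $p_{\rm p}$ and $p_{\rm n}$ be the class-conditional distributions, let $\pi\in(0,1)$ be the class prior, and let $p=\pi p_{\rm p}+(1-\pi)p_{\rm n}$. We observe independent examples $\mathbf x^{\rm p}_1,\dots,\mathbf x^{\rm p}_{n_{\rm p}}\sim p_{\rm p}$ and $\mathbf x^{\rm u}_1,\dots,\mathbf x^{\rm u}_{n_{\rm u}}\sim p$.

Let $\phi$ be a measurable map into a separable Hilbert space $\mathcal H$ with $\|\phi\|\le B$, and write $f=\langle\boldsymbol\alpha,\phi(\cdot)\rangle$. For $\rho>0$, the classification error and the empirical margin error are

$$R(\boldsymbol\alpha)=\pi\,p_{\rm p}(f\le0)+(1-\pi)\,p_{\rm n}(f\ge0),$$

$$\hat R_\rho(\boldsymbol\alpha)=\frac{2\pi}{n_{\rm p}}\sum_i\mathbb 1\{f(\mathbf x_i^{\rm p})\le\rho\}+\frac1{n_{\rm u}}\sum_i\mathbb 1\{-f(\mathbf x_i^{\rm u})\le\rho\}-\pi .$$

Let $\ell_{\rm DH}(y)=\max\{-y,0,(1-y)/2\}$. Given costs $c_1\ge c_{-1}>0$ and $\lambda>0$, the classifier $\hat{\boldsymbol\alpha}$ analyzed in [1, Theorem 2] minimizes

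$$\frac{\pi}{n_{\rm p}}\sum_i\big[c_1\ell_{\rm DH}(f(\mathbf x_i^{\rm p}))-c_{-1}\ell_{\rm DH}(-f(\mathbf x_i^{\rm p}))\big]+\frac{c_{-1}}{n_{\rm u}}\sum_i\ell_{\rm DH}(-f(\mathbf x_i^{\rm u}))+\frac\lambda2\|\boldsymbol\alpha\|^2. \tag{1}$$

Write $\mathrm{Gap}=R(\hat{\boldsymbol\alpha})-\hat R_\rho(\hat{\boldsymbol\alpha})$. That theorem states that, with probability at least $1-\delta$,

$$\mathrm{Gap}\le\frac{2B\sqrt{\pi c_1+(1-\pi)c_{-1}}}{\rho\sqrt\lambda}\Big(\frac1{\sqrt{n_{\rm p}}}+\frac1{\sqrt{n_{\rm u}}}\Big)+\sqrt{\frac{\ln(1/\delta)}{2(n_{\rm p}+n_{\rm u})}}. \tag{2}$$

### 3.2. One-Sample Formulation

Fixing either sample turns (1) into a problem of the following form. Let $S=(Z_1,\dots,Z_n)$ be drawn i.i.d. from a distribution $P$ on the unit ball of $\mathcal H$. We identify a sample with its counting measure and put $\hat P=S/n$. We write $\nu h=\int h\,d\nu$, and $\|\cdot\|_P$ is the $L^2(P)$ norm.

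Let $\ell:\mathbb R\to\mathbb R$ be convex, nonincreasing, and 1-Lipschitz, and set $\ell_w(z)=\ell(\langle w,z\rangle)$. Let $G:\mathcal H\to\mathbb R$ be convex and continuous, and let $\beta>0$. Define

$$J_\nu(w)=\frac{\|w\|^2}{2\beta}+G(w)+\nu\ell_w,\qquad w_S=\arg\min_w J_S(w),$$

$$\Delta(S)=P(\langle w_S,z\rangle\le0)-\hat P(\langle w_S,z\rangle\le\rho),\qquad k=\rho/\beta .$$

Replacing one example moves $w_S$ by at most $2\beta$. Thus $k$ measures the margin in units of the influence of one example.

## 4. Theoretical Analyses

This section first proves the upper bound and then examines its tightness. Throughout, $C$ denotes an absolute constant that may change from line to line. For $\delta\in(0,1)$, define

$$\varepsilon(n,k)=\sqrt{\frac tn}+\Big(\frac{\tau}{kn}\Big)^{1/3}+\Big(\frac\tau k\Big)^{5/3},\qquad t=\ln\frac e\delta,\quad\tau=\ln\frac{en}\delta,$$

$$k_{\rm p}=\frac{\lambda\rho\,n_{\rm p}}{\pi c_1B^2},\qquad k_{\rm u}=\frac{\lambda\rho\,n_{\rm u}}{c_{-1}B^2}.$$

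### 4.1. Generalizability Analysis

**Theorem 1.** *In the setting of Section 3.1, with probability at least $1-\delta$,*

$$R(\hat{\boldsymbol\alpha})-\hat R_\rho(\hat{\boldsymbol\alpha})\le C\big[\pi\,\varepsilon(n_{\rm p},k_{\rm p})+\varepsilon(n_{\rm u},k_{\rm u})\big].$$

**Theorem 2.** *In the setting of Section 3.2, $\Delta(S)\le C\varepsilon(n,k)$ with probability at least $1-\delta$.*

The idea is to condition on overfitting and then feed misclassified points into the sample. This lowers the relative entropy of the sample by an amount proportional to the gap, provided that the original classifier can be recovered afterwards. Since the relative entropy starts at no more than $t$, the gap must be small.

The proofs require one definition and five lemmas. Fix an event $A$ with $P^n(A)\ge e^{-t}$, and let $\mathbb E_A$ denote expectation when $S\sim P^n(\cdot\mid A)$. The first lemma is a form of the contraction principle [22] with a quadratic offset, in the spirit of [23].

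**Lemma 3 (Offset Contraction).** *Let $U_1,\dots,U_n$ be independent vectors in the unit ball. Fix $w\in\mathcal H$ and $\gamma>0$, and put $h_u=\ell_u-\ell_w$. For either choice of sign, let*

$$T=\sup_{u\in\mathcal H}\Big\{\pm\sum_i\big[h_u(U_i)-\mathbb Eh_u(U_i)\big]-\gamma\|u-w\|^2\Big\}.$$

*Then $\mathbb E\Phi(T)\le\mathbb E\Phi(\|\sum_i\epsilon_iU_i\|^2/\gamma)$ for every convex nondecreasing $\Phi$, where the $\epsilon_i$ are independent fair signs.*

*Proof.* Symmetrization and convexity give

$$\mathbb E\Phi(T)\le\mathbb E\Phi\Big(\sup_u\Big\{2\sum_i\epsilon_ih_u(U_i)-\gamma\|u-w\|^2\Big\}\Big).$$

Fix the $U_j$ and all signs except $\epsilon_i$, and collect the other terms in $F(u)$. Put $y_u=\langle u-w,U_i\rangle$ and

$$A_\pm=\sup_u\{F(u)\pm2h_u(U_i)\},\qquad B_\pm=\sup_u\{F(u)\pm2y_u\}.$$

The Lipschitz property gives $A_++A_-\le B_++B_-$. Also $|h_u(U_i)|\le|y_u|$ gives $\max A_\pm\le\max B_\pm$. Hence $\Phi(A_+)+\Phi(A_-)\le\Phi(B_+)+\Phi(B_-)$.

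We may therefore replace each $h_u(U_i)$ by $\langle u-w,U_i\rangle$ in turn. Maximizing the resulting quadratic proves the claim. ∎

The next lemma adapts the fast rate for regularized objectives [24]. Let $w^*$ minimize $J_{nP}$.

**Lemma 4 (Linearization).** *There is a measurable function $a$ with values in $[0,1]$ such that*

$$b_u(z):=\ell_u(z)-\ell_{w^*}(z)+a(z)\langle u-w^*,z\rangle\ge0$$

*for all $u,z$, and $\mathbb E_APb_{w_S}\le11\beta t$.*

*Proof.* We use the subdifferential sum, chain, and integral rules for continuous convex functions [25, Chapter 16]. They provide $g\in\partial G(w^*)$ and a measurable selection $-a(z)\in\partial\ell(\langle w^*,z\rangle)$ with $w^*/\beta+g=nP[a(z)z]$. Thus $b_u\ge0$, and

$$J_{nP}(u)-J_{nP}(w^*)\ge\frac{\|u-w^*\|^2}{2\beta}+nPb_u .$$

Since $J_S(w_S)\le J_S(w^*)$, it follows that

$$nPb_{w_S}\le T:=\sup_u\Big\{(nP-S)(\ell_u-\ell_{w^*})-\frac{\|u-w^*\|^2}{2\beta}\Big\}.$$

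Lemma 3 gives $\mathbb Ee^{T/(8\beta n)}\le\mathbb Ee^{\|\sum\epsilon_iZ_i\|^2/(4n)}$. For a standard Gaussian vector $\zeta$ on the span of the $Z_i$,

$$\mathbb E_\epsilon e^{\|\sum\epsilon_iZ_i\|^2/(4n)}=\mathbb E_{\epsilon,\zeta}e^{\sum\epsilon_i\langle\zeta,Z_i\rangle/\sqrt{2n}}\le\mathbb E_\zeta e^{\sum\langle\zeta,Z_i\rangle^2/(4n)}\le\frac1n\sum_i\mathbb E_\zeta e^{\langle\zeta,Z_i\rangle^2/4}\le\sqrt2 .$$

Jensen's inequality now yields $\mathbb E_AT\le8\beta n(t+\ln\sqrt2)\le11\beta nt$. ∎

**Definition 5 (Reflected Ridge Fit).** Fix $D>0$. For integers $l\ge0$, let $E_l=\{2^{-l-1}<a\le2^{-l}\}$. Let $x(z)\in\bigoplus_{l\ge0}\mathcal H$ have $l$-th block $2^la(z)z\,\mathbb 1_{E_l}(z)$, so that $\|x(z)\|\le1$. For a bounded measurable function $\psi$, define

$$\xi_\psi=(P[x\otimes x]+D^{-1}I)^{-1}P[\psi x],\qquad r_\psi=\langle\xi_\psi,x\rangle,$$

$$p_\psi=\psi-2r_\psi,\qquad q_\psi=p_\psi-Pp_\psi .$$

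All four are linear in $\psi$. Put $M=4+2\sqrt D$.

**Lemma 6 (Reflection).**

*(a) $\|q_\psi\|_P\le\|p_\psi\|_P\le\|\psi\|_P$. If $0\le\psi\le1$, then $|Pp_\psi|\le1$ and $|q_\psi|\le M/2$.*

*(b) For every $v\in\mathcal H$,*

$$P\big[p_\psi\,a\langle v,z\rangle\big]\le2\|v\|\sqrt{P[a\psi^2]/D}-P\big[\psi\,a\langle v,z\rangle\big].$$

*(c) There is a measurable $V(S)$ such that $(P-\hat P)r_\psi\le V$ whenever $0\le\psi\le1$, and*

$$\mathbb E_AV\le C\big(\sqrt{D/n}+\sqrt{t/n}+t\sqrt D/n\big).$$

*Proof.* We drop the subscript $\psi$. The normal equation is

$$P[(\psi-r)x]=\xi/D. \tag{3}$$

(a) Pairing (3) with $\xi$ gives $\|p\|_P^2+4\|\xi\|^2/D=\|\psi\|_P^2$. If $0\le\psi\le1$, then $\|\xi\|\le\sqrt D/2$ and $\|r\|_P=\|\psi-p\|_P/2\le1$. Hence $|q|\le2+\sqrt D$.

(b) Pairing the $l$-th block of (3) with $\xi_l$ gives

$$\|\xi_l\|^2/D=P[(\psi-r)r\mathbb 1_{E_l}]\le P[\psi^2\mathbb 1_{E_l}]/4 .$$

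Equation (3) also gives $P[px]=2\xi/D-P[\psi x]$. Pair this identity with $\tilde v=(2^{-l}v)_{l\ge0}$, which satisfies $\langle\tilde v,x(z)\rangle=a(z)\langle v,z\rangle$. The claim follows from

$$\frac2D\langle\xi,\tilde v\rangle\le\frac{\|v\|}{\sqrt D}\sum_l2^{-l}\sqrt{P[\psi^2\mathbb 1_{E_l}]}\le\frac{2\|v\|}{\sqrt D}\sqrt{P[a\psi^2]} .$$

The last step uses the Cauchy–Schwarz inequality, $\sum_l2^{-l}=2$, and $2^{-l}<2a$ on $E_l$.

(c) Let $V$ be the supremum of $(P-\hat P)\langle\xi,x\rangle$ over all $\xi$ with $\|\xi\|\le\sqrt D/2$ and $\|\langle\xi,x\rangle\|_P\le1$. Then $\mathbb EV\le\frac12\sqrt{D/n}$. The centered functions have variance at most 1 and are bounded by $\sqrt D$. Bousquet's inequality [26] therefore gives, for all $y>0$,

$$P^n\Big(V>2\,\mathbb EV+\sqrt{2y/n}+\frac{4y\sqrt D}{3n}\Big)\le e^{-y}.$$

Conditionally on $A$, this probability is at most $e^{t-y}$. Integrating over $y\ge t$ proves the claim. ∎

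We now define the resampling. Fix an integer $N\ge1$ and a real $s>0$, set

$$D=32s/k,\qquad\theta=sM/n,$$

and assume $\theta\le1/2$. For $0\le\psi\le1$, Lemma 6(a) shows that

$$\mathsf K_\psi(z,\cdot)=(1-\theta)\delta_z+\theta(1+q_\psi/M)P$$

is a Markov kernel. It maps $P$ to $(1+sq_\psi/n)P$. Let

$$\psi_S(z)=\min\{1,\max\{0,1-4\langle w_S,z\rangle/\rho\}\},$$

and abbreviate $p_S=p_{\psi_S}$ and $q_S=q_{\psi_S}$. Given $S$, form $\tilde S$ by applying $\mathsf K_{\psi_S}$ independently to each example. Divide $[-1,1]$ into $N$ equal intervals, and let $K$ be the index of the interval containing $Pp_S$.

**Lemma 7 (Recovery of the Classifier).**

$$\Gamma:=\mathbb E_A\big\|w_S-\mathbb E_A[w_S\mid\tilde S,K]\big\|^2\le600\,\beta^2\big(sMt+s^2/N^2\big).$$

*Proof.* Let $S'$ be a conditionally independent copy of $S$ given $(\tilde S,K)$. Then $(S',\tilde S)$ has the law of $(S,\tilde S)$, and $|Pp_S-Pp_{S'}|\le2/N$. Write

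$$w=w_S,\quad w'=w_{S'},\quad v=w'-w,\quad h=\ell_{w'}-\ell_w,$$

so that $\Gamma=\frac12\mathbb E_A\|v\|^2$. Adding the strong convexity inequalities for $J_S$ and $J_{S'}$ gives $\|v\|^2/\beta\le(S-S')h$.

The conditional mean of the measure $\tilde S$ given $S$ is $\nu_S=(1-\theta)S+\theta nP+sq_SP$. Since $1-\theta\ge1/2$,

$$\frac{\|v\|^2}{2\beta}\le(\nu_S-\nu_{S'})h-sP[(q_S-q_{S'})h]. \tag{4}$$

To bound the first term, define

$$T(S,\tilde S)=\sup_u\Big\{(\nu_S-\tilde S)(\ell_u-\ell_{w_S})-\frac{\|u-w_S\|^2}{16\beta}\Big\}.$$

Adding and subtracting $\tilde Sh$ gives

$$(\nu_S-\nu_{S'})h\le T(S,\tilde S)+T(S',\tilde S)+\frac{\|v\|^2}{8\beta}. \tag{5}$$

Condition on $S$, and let $I_i$ indicate that the $i$-th example is resampled. Since $h_u=\ell_u-\ell_{w_S}$ vanishes at zero,

$$(\tilde S-S)h_u=\sum_ih_u(I_i\tilde Z_i)-\sum_ih_u(I_iZ_i).$$

Apply Lemma 3 to each sum, with $\gamma=1/(32\beta)$ and $\Phi$ the identity. This gives $\mathbb E_AT(S,\tilde S)\le64\beta n\theta=64\beta sM$.

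For the second term of (4), use $h=-a\langle v,z\rangle+b_{w'}-b_w$. The remainders $b$ contribute at most $sM\,P(b_w+b_{w'})$.

Put $\chi=\psi_S-\psi_{S'}$ and $X=P[a\chi^2]$. The ramp is nonincreasing and $(4/\rho)$-Lipschitz, so $\chi(z)\langle v,z\rangle\ge\rho\chi(z)^2/4$. Lemma 6(b) now gives

$$\begin{aligned}sP\big[(q_S-q_{S'})\,a\langle v,z\rangle\big]&\le s\Big(2\|v\|\sqrt{X/D}-\frac{\rho X}4+\frac{2\|v\|}N\Big)\\&\le\frac{4s\|v\|^2}{D\rho}+\frac{2s\|v\|}N\\&\le\frac{\|v\|^2}{4\beta}+\frac{8\beta s^2}{N^2}.\end{aligned}\tag{6}$$

Substituting these estimates into (4) yields

$$\frac{\|v\|^2}{8\beta}\le T(S,\tilde S)+T(S',\tilde S)+sM\,P(b_w+b_{w'})+\frac{8\beta s^2}{N^2}.$$

By Lemma 4 and $t\ge1$, the right side has expectation at most $150\beta sMt+8\beta s^2/N^2$. ∎

**Lemma 8 (Entropy Inequality).** *For $\sigma>0$ and $\eta=e^{-\rho^2/(32\sigma^2)}$,*

$$\mathbb E_A\Delta\le3\eta+2\,\mathbb E_AV+\frac{2(t+\ln N)}s+\frac{2s}n+\frac{\Gamma}{s\sigma^2}.$$

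*Proof.* All laws and expectations in this proof are taken with $S\sim P^n(\cdot\mid A)$.

*Step 1: a perturbed classifier.* Fix an orthonormal basis. Let $W$ be the coordinate sequence of $w_S$ plus i.i.d. $\mathcal N(0,\sigma^2)$ noise, independent of $(S,\tilde S)$. Define $\langle W,z\rangle$ as the upper limit of the partial sums of the coordinate series. Given $S$, it has law $\mathcal N(\langle w_S,z\rangle,\sigma^2\|z\|^2)$.

Two such Gaussian sequence laws with means $w,w'\in\mathcal H$ have relative entropy $\|w-w'\|^2/(2\sigma^2)$. Since $w_S$ is bounded, $I(S;W)$ is finite. Using the Gaussian law centered at $\mathbb E[w_S\mid\tilde S,K]$ as a reference, we obtain

$$I(S;W)-I(\tilde S;W)=I(S;W\mid\tilde S)\le\ln N+I(S;W\mid\tilde S,K)\le\ln N+\frac\Gamma{2\sigma^2}. \tag{7}$$

Put $\psi_W(z)=\mathbb 1\{\langle W,z\rangle\le\rho/2\}$, $q_W=q_{\psi_W}$, and $m=\mathbb E\|\psi_W-\psi_S\|_P^2$.

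*Step 2: the change in relative entropy.* By convexity, $\mathrm{KL}\le\chi^2$, and Lemma 6(a),

$$\sum_i\mathrm{KL}\big(\mathsf K_{\psi_S}(Z_i,\cdot)\,\|\,\mathsf K_{\psi_W}(Z_i,\cdot)\big)\le\frac{2n\theta}{M^2}\|q_S-q_W\|_P^2\le\frac s2\|\psi_S-\psi_W\|_P^2 .$$

Given $W$, compare $(S,\tilde S)$ with the pair obtained by drawing a sample from $P^n$ and applying $\mathsf K_{\psi_W}$ to each example. The second member of that pair has law $Q_W=((1+sq_W/n)P)^n$. The chain rule and data processing give

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mathrm{Law}(\tilde S\mid W)\,\|\,Q_W)&\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(S\mid W)\,\|\,P^n)+\frac{sm}2\\&\le t+I(S;W)+\frac{sm}2 .\end{aligned}$$

Since $\ln(1+y)\le y$, the left side is at least $I(\tilde S;W)-(s/n)\,\mathbb E[\tilde Sq_W]$. Moreover,

$$\mathbb E[\tilde Sq_W\mid S,W]=(1-\theta)n\hat Pq_W+sP[q_Sq_W]\le(1-\theta)n\hat Pq_W+s .$$

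Together with (7), these inequalities show that

$$(1-\theta)s\,\mathbb E[-\hat Pq_W]\le t+\ln N+\frac{s^2}n+\frac{sm}2+\frac\Gamma{2\sigma^2}. \tag{8}$$

*Step 3: return to the margin gap.* Fix $S$ and $z$. The inequality

$$\psi_W(z)-(\psi_W(z)-\psi_S(z))^2\ge\mathbb 1\{\langle w_S,z\rangle\le0\}$$

holds unless $\psi_W(z)=0<\psi_S(z)$. That exception requires score noise above $\rho/4$, so it has probability at most $\eta$. When it occurs, the inequality fails by at most 2.

Likewise, $\mathbb E[\psi_W(Z_i)\mid S]\le\mathbb 1\{\langle w_S,Z_i\rangle\le\rho\}+\eta$. Since $-\hat Pq_W\ge(P-\hat P)\psi_W-2V$, we conclude that

$$\mathbb E[-\hat Pq_W]\ge\mathbb E\Delta+m-3\eta-2\,\mathbb EV .$$

Insert this in (8). Because $1-\theta\ge1/2$, the term $sm/2$ is absorbed by the left side, and the lemma follows. ∎

The two theorems now follow by choosing the parameters.

*Proof of Theorem 2.* Since $\Delta\le1$, we may assume $t\le n$ and $\tau\le k$. Put

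$$s_1=\sqrt{nt},\qquad s_2=(\tau^2kn)^{1/3},\qquad s_3=k^{5/3}\tau^{-2/3},$$

so that $\varepsilon:=\varepsilon(n,k)=t/s_1+\tau/s_2+\tau/s_3$. Choose

$$s=\tfrac1{16}\min\{s_1,s_2,s_3\},\qquad N=\lceil s\sqrt\tau/k\rceil,\qquad\sigma^2=\frac{\rho^2}{32\tau}.$$

We have $(16s)^{3/2}\le s_1^{6/5}s_3^{3/10}=(nt)^{3/5}\tau^{-1/5}\sqrt k\le n\sqrt k$. Therefore

$$\theta=\frac{4s}n+\frac{2\sqrt{32}\,s^{3/2}}{n\sqrt k}\le\frac14+\frac{2\sqrt{32}}{64}<\frac12,$$

as required. Also $\eta\le1/n$, $t\sqrt D/n\le t/s$, and $\tau s/(kN)^2\le1/s$. Lemmas 6(c), 7, and 8 thus give

$$\mathbb E_A\Delta\le C\Big[\sqrt{\frac tn}+\frac sn+\sqrt{\frac s{kn}}+\frac{\tau^2}{k^2}\Big(1+\sqrt{\frac sk}\Big)+\frac{t+\ln N}s\Big].$$

The second, third, and fourth terms are at most $C\varepsilon$, by $s\le s_1$, $s\le s_2$, and $s\le s_3$ respectively. Clearly $t/s\le16\varepsilon$.

It remains to bound $(\ln N)/s$. If the minimum defining $s$ is $s_2$ or $s_3$, use $\ln N\le\ln(1+n)\le\tau$. If it is $s_1$, use $\ln(1+y)\le3y^{1/3}$ to get

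$$\frac{\ln N}s\le3\tau^{1/6}k^{-1/3}s^{-2/3}\le C\Big(\frac\tau{kn}\Big)^{1/3}.$$

Hence $\mathbb E_A\Delta\le C_0\varepsilon$ for every $A$ with $P^n(A)\ge e^{-t}$, where $C_0$ is absolute. The event $\{\Delta>C_0\varepsilon\}$ must therefore have probability less than $e^{-t}<\delta$. ∎

*Proof of Theorem 1.* Put $w=B\boldsymbol\alpha$. Condition on the unlabeled sample and divide (1) by $\pi c_1/n_{\rm p}$. Since $\ell_{\rm DH}(-y)=\ell_{\rm DH}(y)+y$, we obtain the problem of Section 3.2 with

$$z=\frac{\phi(\mathbf x)}B,\qquad\ell(y)=\Big(1-\frac{c_{-1}}{c_1}\Big)\ell_{\rm DH}(y)-\frac{c_{-1}}{c_1}y,\qquad\beta=\frac{\pi c_1B^2}{\lambda n_{\rm p}}.$$

This loss is convex, nonincreasing, and 1-Lipschitz. The unlabeled terms form $G$, and $k=k_{\rm p}$.

Conditioning instead on the positive sample gives the same problem with $z=-\phi(\mathbf x)/B$, $\ell=\ell_{\rm DH}$, and $k=k_{\rm u}$. Call the two one-sample gaps $\Delta_{\rm p}$ and $\Delta_{\rm u}$.

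Since $p_{\rm p}(f\ge0)\ge1-p_{\rm p}(f\le0)$, we have $R\le2\pi\,p_{\rm p}(f\le0)+p(f\ge0)-\pi$. Hence $\mathrm{Gap}\le2\pi\Delta_{\rm p}+\Delta_{\rm u}$. Apply Theorem 2 twice, with failure probability $\delta/2$ each time. ∎

For comparison, the ramp loss of width $\rho$ is $(2/k)$-uniformly stable, so [2] gives $\sqrt{t/n}+t/k$ in place of $\varepsilon(n,k)$. For $\delta\le1/n$ we have $\tau\le2t$, and $(t/(kn))^{1/3}\le t/k+n^{-1/2}$. Our bound is then never worse, up to a constant, whenever the stability bound is nontrivial. At $\delta=1/n$, it is polynomially smaller for $k=n^b$ with any $0<b<1/2$.

The cost-weighted error obeys the same bound, with weights $\pi(c_1+c_{-1})$ and $c_{-1}$ on the two terms. Taking $z=y\phi(\mathbf x)/B$ in Theorem 2 covers supervised learning with the hinge or logistic loss.

### 4.2. Tightness Analysis

We now show that CSPU attains the first two terms of $\varepsilon$ for both samples. In this subsection $t$ is a free parameter.

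**Theorem 9.** *There are absolute constants $C$ and $n_0$ with the following property. Suppose that*

$$\pi\le\tfrac12,\qquad\rho<1,\qquad\lambda\rho<\tfrac14\pi c_1B^2,\qquad k_{\rm p},k_{\rm u}\ge1,\qquad t\ge1,$$

*and that $\min\{n_{\rm p},n_{\rm u}\}\ge\max\{n_0,t^2\}$. Then there are finitely supported class distributions, with features of norm $B$, such that with probability at least $e^{-Ct}$,*

$$\mathrm{Gap}\ge\frac1C\Big[\pi\sqrt{\frac t{n_{\rm p}}}+\sqrt{\frac t{n_{\rm u}}}+\pi\Big(\frac t{k_{\rm p}n_{\rm p}}\Big)^{1/3}+\Big(\frac t{k_{\rm u}n_{\rm u}}\Big)^{1/3}\Big]. \tag{9}$$

The construction makes the classifier fit the sampling noise in many cells while no cell falls inside the margin.

**Lemma 10 (Empty Margin).** *There are absolute constants $\kappa\in(0,1)$, $n_0$, and $C$ such that the following holds. Let $n\ge n_0$, $1\le t\le\sqrt n$, $h\ge1$, and $h^2t\le\kappa n$. Put $d=\lfloor(t\sqrt n/h)^{2/3}\rfloor$.*

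*Draw two independent samples, of sizes $m\in[n/2,n]$ and $m'\ge0$, uniformly from $\{\pm1,\dots,\pm d\}$. Let $X_j$ and $X_j'$ be their respective counts of $+j$ minus counts of $-j$. Let $g,\omega\ge0$ with $g^2m'\le m$, and put $L_j=X_j+gX_j'$. Then, with probability at least $e^{-Ct}$,*

$$\min_j|L_j|>h\qquad\text{and}\qquad\sum_j\operatorname{sign}(L_j)(X_j+\omega X_j')\ge\frac nC\Big(\frac t{hn}\Big)^{1/3}.$$

*Proof.* We have $1\le d\le n^{2/3}$. Let $m_j$ and $m_j'$ be the numbers of points in the cell $\{\pm j\}$. By Chernoff's bound, all $m_j\ge m/(2d)$ with probability at least $1-de^{-m/(8d)}\ge1/2$. Condition on such totals for both samples. The cells are now independent.

The values of $X_j$ are spaced by 2, and each has probability at most $m_j^{-1/2}$. Thus

$$\Pr(|L_j|\le h)\le p_0:=4h\sqrt{d/n}\le4\kappa^{1/3},\qquad dp_0\le4t .$$

For small $\kappa$, the event $E=\{\min_j|L_j|>h\}$ therefore has probability at least $e^{-8t}$. The cells remain independent given $E$.

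Call cell $j$ *good* if $g|X_j'|\le2\sqrt{m/d}<|X_j|$. At least half the cells have $m_j'\le2m'/d$. In each of these, the first inequality has probability at least $1/2$ by Chebyshev's inequality. The second is implied by $|X_j|>\sqrt{8m_j}$. By the central limit theorem, that event has probability at least some absolute constant $2\kappa_1>0$, since $m_j\ge n^{1/3}/4$.

Choose $\kappa$ so that $p_0\le\kappa_1/2$. Given $E$, the expected number of good cells is then at least $\kappa_1d/4$. This number is at most $d$, so it is at least $\kappa_1d/8$ with conditional probability at least $\kappa_1/8$.

Now condition also on all magnitudes $|X_j|$ and $|X_j'|$, assigning fair signs to zeros. If the two signs in cell $j$ agree, its contribution to the sum is $y_j^+=|X_j|+\omega|X_j'|$. Otherwise it is $y_j^-=\pm(|X_j|-\omega|X_j'|)$, with the plus sign in a good cell.

Agreement maximizes $|L_j|$, so conditioning on $E$ either leaves the two cases equally likely or forces agreement. By independence and symmetry, the sum is at least $\sum_j(y_j^++y_j^-)/2$ with probability at least $1/2$. Each of these averages is nonnegative, and it equals $|X_j|$ in a good cell. The sum is therefore at least

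$$\frac{\kappa_1}4\sqrt{md}\ge\frac{\kappa_1}8\,n\Big(\frac t{hn}\Big)^{1/3}.$$

Multiplying the probabilities completes the proof. ∎

*Proof of Theorem 9.* It suffices to attain each of the four terms in (9) separately, and then choose the construction for the largest.

All features will lie in $\{\pm Be_j\}$, where the $e_j$ are orthonormal. Let $X_j^{\rm p}$ be the count of $Be_j$ minus that of $-Be_j$ in the positive sample. Let $X_j^{\rm u}$ be the count of $-Be_j$ minus that of $Be_j$ in the unlabeled sample.

The objective (1) separates in the variables $f_j=B\langle\boldsymbol\alpha,e_j\rangle$. On $[-1,1]$, its $j$-th part equals a constant plus $\lambda(f_j-\Lambda_j)^2/(2B^2)$, where

$$\Lambda_j=g_{\rm p}X_j^{\rm p}+g_{\rm u}X_j^{\rm u},\qquad g_{\rm p}=\frac{\pi(c_1+c_{-1})B^2}{2\lambda n_{\rm p}},\qquad g_{\rm u}=\frac{c_{-1}B^2}{2\lambda n_{\rm u}}.$$

By convexity and $\rho<1$, if $|\Lambda_j|>\rho$, then the minimizer has $|f_j|>\rho$ and the sign of $\Lambda_j$. Note that $\rho/g_{\rm p}\in[k_{\rm p},2k_{\rm p}]$ and $\rho/g_{\rm u}=2k_{\rm u}$.

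*The square-root terms.* Use one coordinate. Give $Be_1$ probability $3/4$ in the positive class. Choose the negative class so that the marginal is uniform on $\{\pm Be_1\}$, which is possible because $\pi\le1/2$. By Stirling's formula for binomial probabilities, the event

$$X_1^{\rm p}\ge n_{\rm p}/2+\sqrt{n_{\rm p}t},\qquad X_1^{\rm u}\ge\sqrt{n_{\rm u}t}$$

has probability at least $e^{-Ct}$. On this event $\Lambda_1\ge\pi c_1B^2/(4\lambda)>\rho$. Hence $R=(1-\pi)/2$ and

$$\mathrm{Gap}=\pi\Big(\frac{X_1^{\rm p}}{n_{\rm p}}-\frac12\Big)+\frac{X_1^{\rm u}}{2n_{\rm u}}\ge\pi\sqrt{\frac t{n_{\rm p}}}+\frac12\sqrt{\frac t{n_{\rm u}}}.$$

If $4k^2t>\kappa n$ for one of the samples, its cube-root term is at most a constant times its square-root term. Below we may therefore assume $4k^2t\le\kappa n$ for the sample concerned.

*The unlabeled cube-root term.* Put the positive class at $Be_0$. Make the negative class uniform on $\{\pm Be_1,\dots,\pm Be_d\}$, with $d$ given by Lemma 10 for $n=n_{\rm u}$ and $h=2k_{\rm u}$. Let $\hat\pi$ be the fraction of positive points in the unlabeled sample.

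A binomial variable with mean greater than 1 is at least its mean with probability above $1/4$ [27]. Applying this to the negative count gives $\Pr(\hat\pi\le\pi)\ge1/4$. On that event $\Lambda_0\ge\pi c_1B^2/(2\lambda)>\rho$. If also $|\Lambda_j|>\rho$ for all $j\ge1$, then

$$\mathrm{Gap}=\frac{\pi-\hat\pi}2+\frac1{2n_{\rm u}}\sum_{j\ge1}|X_j^{\rm u}| .$$

Condition on $\hat\pi$, and apply Lemma 10 with $m=(1-\hat\pi)n_{\rm u}$ and $m'=0$.

*The positive cube-root term.* Suppose first that $g_{\rm p}\sqrt{n_{\rm p}}<g_{\rm u}\sqrt{n_{\rm u}}$. Then $\pi c_1/\sqrt{n_{\rm p}}\le c_{-1}/\sqrt{n_{\rm u}}$, and so $\pi/\sqrt{n_{\rm p}}\le1/\sqrt{n_{\rm u}}$. Consequently,

$$\frac{\pi^3}{k_{\rm p}n_{\rm p}}=\Big(\frac\pi{\sqrt{n_{\rm p}}}\Big)^3\frac{\pi c_1}{\sqrt{n_{\rm p}}}\,\frac{B^2}{\lambda\rho}\le\frac1{k_{\rm u}n_{\rm u}},$$

so this term is dominated by the previous one.

Otherwise, make both classes uniform on $\{\pm Be_1,\dots,\pm Be_d\}$. When all $|\Lambda_j|>\rho$, we have $R=1/2$ and

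$$\mathrm{Gap}=\sum_j\operatorname{sign}(\Lambda_j)\Big(\frac{\pi X_j^{\rm p}}{n_{\rm p}}+\frac{X_j^{\rm u}}{2n_{\rm u}}\Big).$$

Apply Lemma 10 with $n=m=n_{\rm p}$, $m'=n_{\rm u}$, $h=\rho/g_{\rm p}$, $g=g_{\rm u}/g_{\rm p}$, and $\omega=n_{\rm p}/(2\pi n_{\rm u})$. ∎

The third term of $\varepsilon(n,k)$ is at most the second exactly when $k\ge\tau n^{1/4}$. Suppose this holds for both samples. Then, under the assumptions of Theorem 9, the upper and lower bounds agree up to logarithms. They agree up to absolute constants when $\delta\le1/\max\{n_{\rm p},n_{\rm u}\}$.

Theorem 9 also shows that (2) cannot hold as stated for every $\delta$. Fix admissible values of the other parameters, and take $n_{\rm u}=n_{\rm p}^2$, $t=\sqrt{n_{\rm p}}$, and $\delta=e^{-Ct}/2$. The right side of (2) is $O(n_{\rm p}^{-1/2})$, while the gap is at least a constant times $n_{\rm p}^{-1/4}$ with probability at least $2\delta$. The confidence term must therefore depend on each sample size separately, as it does in Theorem 1.

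## 5. Conclusion

This paper proves that the margin gap of CSPU is polynomially smaller than the Rademacher and optimal stability bounds indicate when regularization is weak. For $k\ge\tau n^{1/4}$, the worst-case gap follows a cube-root law, with matching dependence on the prior, the costs, and the two sample sizes.

For smaller $k$, our upper and lower bounds do not match. The extra term $(\tau/k)^{5/3}$ comes from the recovery error in Lemma 7, and we do not know whether it can be removed.

## References

[1] X. Chen, C. Gong, J. Yang, Cost-sensitive positive and unlabeled learning, Information Sciences 558 (2021).

[2] T. Nguyen-Cung, B. T. Nguyen, Logarithmic-free moment and generalization bounds for uniformly stable algorithms, arXiv:2608.09870 (2026).

[3] P. Dewasurendra, The sharp tail of uniform stability, arXiv:2608.24098 (2026).

[4] T. Nguyen-Cung, B. T. Nguyen, Algorithmic stability I: Concentration in Hilbert space, arXiv:2611.39677 (2026).

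[5] M. C. du Plessis, G. Niu, M. Sugiyama, Analysis of learning from positive and unlabeled data, in: NeurIPS, 2014.

[6] M. C. du Plessis, G. Niu, M. Sugiyama, Convex formulation for learning from positive and unlabeled data, in: ICML, 2015.

[7] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, M. Sugiyama, Theoretical comparisons of positive-unlabeled learning against positive-negative learning, in: NeurIPS, 2016.

[8] R. Kiryo, G. Niu, M. C. du Plessis, M. Sugiyama, Positive-unlabeled learning with non-negative risk estimator, in: NeurIPS, 2017.

[9] O. Coudray, C. Keribin, P. Massart, P. Pamphile, Risk bounds for PU learning under Selected At Random assumption, arXiv:2201.06277 (2022).

[10] A. Grønlund, L. Kamma, K. G. Larsen, Near-tight margin-based generalization bounds for support vector machines, in: ICML, 2020.

[11] K. G. Larsen, N. Schalburg, Tight generalization bounds for large-margin halfspaces, 2025.

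[12] S. Hanneke, A. Kontorovich, Sharp margin-based generalization bounds for realizable SVM, arXiv:2609.17845 (2026).

[13] O. Bousquet, A. Elisseeff, Stability and generalization, Journal of Machine Learning Research 2 (2002).

[14] V. Feldman, J. Vondrák, High probability generalization bounds for uniformly stable algorithms with nearly optimal rate, in: COLT, 2019.

[15] O. Bousquet, Y. Klochkov, N. Zhivotovskiy, Sharper bounds for uniformly stable algorithms, in: COLT, 2020.

[16] J. Langford, J. Shawe-Taylor, PAC-Bayes and margins, in: NeurIPS, 2002.

[17] O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, C. Szepesvári, PAC-Bayes bounds for stable algorithms with instance-dependent priors, in: NeurIPS, 2018.

[18] A. Xu, M. Raginsky, Information-theoretic analysis of generalization capability of learning algorithms, in: NeurIPS, 2017.

[19] T. Steinke, L. Zakynthinou, Reasoning about generalization via conditional mutual information, in: COLT, 2020.

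[20] K. Marton, A simple proof of the blowing-up lemma, IEEE Transactions on Information Theory 32 (1986).

[21] R. Ramer, On nonlinear transformations of Gaussian measures, Journal of Functional Analysis 15 (1974).

[22] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[23] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: Localization through offset Rademacher complexity, in: COLT, 2015.

[24] K. Sridharan, S. Shalev-Shwartz, N. Srebro, Fast rates for regularized objectives, in: NeurIPS, 2008.

[25] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[26] O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, Comptes Rendus Mathématique 334 (2002).

[27] S. Greenberg, M. Mohri, Tight lower bound on the probability of a binomial exceeding its expectation, Statistics & Probability Letters 86 (2014).
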